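# A Direct Sum Theorem for Locating Outliers in Gaussian Unions of Subspaces from Adaptive Linear Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*—When the inlier columns of an $n_1\times n_2$ matrix form an incoherent low-rank matrix, a few outlier columns can be located from far fewer than $n_2$ linear measurements, because one measurement can combine many columns. We show that this saving disappears for unions of subspaces. Suppose the inliers are independent Gaussian samples from $K$ subspaces of dimension at most $d\le n_2$, none contained in another and none having weight above $3/4$. Let $Z$ be the optimal expected number of measurements for testing a single column without error. For every such model, detecting even one outlier takes $\Omega(n_2\max\{1,Z/(\log K\log^6 2d)\})$ measurements, while $O(n_2Z+kd)$ suffice to locate $k$ outliers. The lower bound allows exact real measurements and unlimited adaptivity, and needs no assumption on angles or condition numbers. A companion theorem treats noisy data whose inliers and outliers follow arbitrary finite Gaussian mixtures.

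## I. INTRODUCTION

We consider the problem of locating the outlier columns of a matrix $\mathbf M\in\mathbb R^{n_1\times n_2}$ from scalar linear measurements. Li and Haupt [1], [2] treated incoherent inliers of rank $r$ with $k=O(n_2/r)$ outliers, and showed that $r^2+k$ adaptive measurements suffice up to logarithmic factors. Their method first learns a linear map that annihilates the inliers, and then measures sums of many columns at once. We refer to the use of measurements involving several columns as *pooling*. Pooling is what allows fewer measurements than columns.

After treating noisy and incomplete data, Li and Haupt [3] suggest that their approach should extend to a broad class of models, and name unions of subspaces as an open direction. Replacing a union by its span does not answer this, since it misses every outlier inside the span. We ask how much pooling can save in this setting.

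### A. Overview of Our Contribution

Let $Z$ be the expected cost of the best error-free adaptive test of one column. It lies between $1$ and $d+1$, and depends on the geometry of the subspaces. Testing the columns separately costs about $n_2Z$.

Theorem II.1 shows that this is optimal, up to a factor $O(\log K\log^6 2d)$, for *each* union of non-nested subspaces with Gaussian inliers and no dominant subspace, provided $n_2\ge d$. The cost is also always $\Omega(n_2)$, even for two lines and one outlier. Theorem II.2 extends the conclusion to Gaussian mixtures at any noise level, up to an additive polylogarithmic cost per column.

There are two obstacles. A pooled measurement leaks a little about every column, and later measurements can exploit these leaks. Also, an exact real answer carries unbounded information, so counting bits gives no bound. We charge each column its statistical leverage, which sums to at most the number of measurements. We then show that whatever small leverage reveals about the subspace of a column can be learned from a few exact measurements of that column alone.

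### B. Algorithm for Removing Pooling

The lower bound is proved by converting any pooled detector into a single-column test. Algorithm 1 summarizes the conversion.

---

**Algorithm 1** Single-column test built from a pooled detector

**Input:** a column $x$, the inlier model with subspaces $U_1,\dots,U_K$, and a detector.

**Repeat** for at most $C\log K\log 2d$ phases:

1. Compute the posterior $\nu$ of $x$ and its subspace label. Leave the loop if a column drawn from $\nu$, placed at random among fresh inliers, triggers the detector with probability above $1/5$.
2. Run the procedure of Lemma III.3 for $\nu$.
3. Draw a label $i$ from $\nu$ and measure $x$ along a Gaussian vector in $U_i^\perp$. If the answer is zero, output "inlier".

**Fallback:** measure $\Phi x$ for a Gaussian $\Phi$ with $d+1$ rows. Output "inlier" exactly when $\Phi x\in\bigcup_i\Phi U_i$.

---

### C. Comparison with Existing Works

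Outlier detection in unions of subspaces is analyzed for fully observed data in [4], [5]. Subspace clustering survives a random projection to about $d$ coordinates per column under affinity conditions [6]. For one low-rank Gaussian signal with generic subspaces, $\min\{K-1,d+1\}$ nonadaptive measurements suffice for classification at low noise [7]. These works give no lower bound against adaptive pooling. The adaptive lower bounds in [8], [9] concern specific recovery problems, and use noise to limit the information in an answer.

The plan of isolating one instance and compressing the resulting protocol comes from information complexity [10], [11], and we borrow blockwise rejection sampling from [11]. At bounded precision, the set disjointness bound [10] already implies a nearly linear cost for two lines. Direct sum statements are not automatic: the strong form fails for distributional communication complexity [12]. The closest result we know is [13], for parity queries over $\mathbb F_2$, where the single-instance bound must come from a product distribution or from discrepancy. We know of no earlier such theorem for exact adaptive measurements of real Gaussian mixtures.

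### D. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\dagger$ for the pseudoinverse and $\mathrm{TV}$ for total variation distance. Mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. The positive constants $c,C$ are absolute unless subscripted by a parameter, and may change between uses.

## II. MAIN RESULTS

### A. Preliminary Assumptions

A *procedure* chooses real matrices $\mathbf A$ one at a time and receives $\operatorname{tr}(\mathbf A^T\mathbf M)$ exactly. Each choice is a measurable function of a random seed and the earlier answers. Only measurements are counted. A *single-column procedure* is the case $n_2=1$. Its transcript $\mathcal T$ consists of its random choices and its answers.

A *mixture* draws a label $\sigma\in\{1,\dots,K\}$ with weights $\pi$, and then a vector $x\sim P_\sigma=\mathcal N(m_\sigma,\Sigma_\sigma)$. The covariances may be singular.

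### B. Guarantees for Noise-Free Observations

We impose the following structural conditions.

- **(u1)** The subspaces $U_1,\dots,U_K\subset\mathbb R^{n_1}$ have dimension at most $d$, and none contains another.
- **(u2)** The inliers are independent draws from a mixture with $m_i=0$ and $\operatorname{range}\Sigma_i=U_i$.
- **(u3)** The weights satisfy $0<\pi_i\le 3/4$.

An *outlier* is an arbitrary vector outside $\bigcup_iU_i$. The outliers and their positions are fixed in advance.

**Definition II.1.** A *tester* is a single-column procedure that, for every $x$, decides with probability one whether $x\in\bigcup_iU_i$. The *single-column cost* $Z$ is the infimum, over testers, of the expected number of measurements on an inlier.

The fallback of Algorithm 1 is a tester, because $\Phi$ is almost surely injective on each $U_i+\operatorname{span}(x)$. Hence $1\le Z\le d+1$.

**Definition II.2.** A *detector* is a procedure that raises an alarm with probability at most $1/10$ when all columns are inliers, and with probability at least $9/10$ when any one column is replaced by any outlier. Its *cost* is its expected number of measurements when all columns are inliers.

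**Theorem II.1** (Direct Sum for Outlier Location). *Suppose (u1)–(u3) hold, the mixture is known, and $n_2\ge d$. Then the following claims hold.*

**(C1)** *Any $k$ outliers can be located with probability one, without pooling, from at most $3n_2Z+2k(d+1)$ measurements in expectation.*

**(C2)** *Every detector has cost*
$$q\ \ge\ c\,n_2\max\Big\{1,\ \frac{Z}{\log K\,\log^6(2d)}\Big\}.\tag{1}$$

A procedure that locates up to $k\ge1$ outliers with probability $9/10$ is a detector. For $k\le n_2/d$, the theorem therefore determines the optimal cost up to the logarithms in (1). The lower bound also applies to procedures that sample entries, receive noisy answers, or are designed for arbitrary inlier coefficients.

Knowledge of the mixture is not essential for the upper bound.

**Corollary II.1.** *Suppose (u1)–(u3) hold, and only $d$ and a number $0<\alpha\le\min_i\pi_i$ are known. Let $k\le\alpha n_2/4$, and let $n_2$ exceed a fixed polynomial in $d/\alpha$. There is a first step with $\operatorname{poly}(d/\alpha)$ measurements that succeeds with probability at least $0.99$. Given its success, a second step locates all outliers with $O(n_2Z+kd)$ expected measurements.*

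### C. Guarantees for Noisy Observations

Adding Gaussian noise to a mixture gives another mixture. The next result thus covers noisy unions of linear or affine subspaces. It does not assume (u1)–(u3).

**Theorem II.2** (Direct Sum for Gaussian Mixtures). *Let the inliers be independent draws from a mixture $\mu$, and let a procedure make $q$ measurements in expectation when all columns are inliers. For $\beta\in(0,1)$ and $K\ge2$, put*
$$m=C_\beta\,(1+q/n_2)\,\log K\,\log^5(2+q/n_2).$$

**(C3)** *Let $\mu'$ be another mixture, where $\mu$ and $\mu'$ have $K$ components in total. Suppose the procedure detects the replacement of a uniformly random column by a draw from $\mu'$, with false alarm and miss probabilities summing to $e$. Then a single-column procedure with at most $m$ measurements distinguishes $\mu$ from $\mu'$, with error probabilities summing to at most $e+\beta$.*

**(C4)** *Suppose $\mu$ has $K$ components, and the procedure estimates the labels of $n_2$ inliers with expected error fraction $e$. Then a single-column procedure with at most $m$ measurements finds the label with error probability at most $e+\beta$.*

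The bound does not involve $n_1$ or the noise level.

## III. PROOF OF MAIN RESULTS

We derive both theorems from three lemmata, whose proofs are in the appendix.

### A. Experiments and Leverage

An *experiment* on a vector $x$ has a seed and a hidden standard Gaussian vector $g$, independent of each other and of $(\sigma,x)$. At times $t=1,\dots,t_{\max}$ it chooses $(a_t,b_t)$ from the seed and the earlier answers, and receives
$$y_t=\langle a_t,x\rangle+\langle b_t,g\rangle .$$
Its *run* $R$ consists of the seed and the answers. Let $A_t,B_t$ have the first $t$ queries as rows. For a label $i$, define the *frozen law* and the *leverage* by
$$F_t^i=\mathcal N(A_tm_i,\ A_t\Sigma_iA_t^T+B_tB_t^T),$$
$$\ell_t^i=\operatorname{tr}\big[A_t\Sigma_iA_t^T(A_t\Sigma_iA_t^T+B_tB_t^T)^\dagger\big].$$
Both are known before $y_t$ is seen. We omit the subscript when $t=t_{\max}$.

We use two elementary facts.

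**(f1)** For a Gaussian input, each answer has the same conditional law as if the queries had been fixed in advance. The likelihood ratio of a run under two Gaussian inputs is therefore the ratio of their frozen densities, wherever the frozen laws are equivalent. Likewise, the posterior of a mixture after single-column measurements is again a mixture, with covariances $\Sigma_i'\preceq\Sigma_i$.

**(f2)** The leverage is the trace of the first diagonal block of the orthogonal projection onto the row space of $[A_t\Sigma_i^{1/2},\,B_t]$. It is thus nondecreasing in $t$, invariant under invertible row operations, and at most $\operatorname{rank}\Sigma_i$. It is also the increasing limit, as $\delta\downarrow0$, of $\sum\lambda/(1+\lambda)$ over the eigenvalues $\lambda$ of $N^{-1/2}A_t\Sigma_iA_t^TN^{-1/2}$, where $N=B_tB_t^T+\delta I$. Hence it is nondecreasing in $\Sigma_i$.

**Lemma III.1** (Isolation). *Let a procedure make $q$ measurements in expectation on $n_2$ independent draws from a mixture. Running it with $x$ in a uniformly random column, and fresh draws elsewhere, is an experiment on $x$. When $(\sigma,x)$ follows the mixture, $\mathbb E\ell^\sigma\le q/n_2$.*

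**Lemma III.2.** *Under (u1)–(u3), every detector has cost at least $cn_2$.*

For an observation $Y$, let $D(Y)=\mathbb E\,\mathrm{TV}(\pi(\cdot\mid Y),\pi)$. This is the total variation distance between the law of $(\sigma,Y)$ and the product of its marginals. Pinsker's inequality gives $D(Y)\le\sqrt{I(\sigma;Y)}$.

The next lemma is the main step.

**Lemma III.3** (Progress). *For each $\beta\in(0,1)$ there is $\eta\in(0,1/2)$ with the following property. Consider a mixture, a set $\mathcal G$ of labels with $\pi(\mathcal G)\ge\beta$, a number $\Lambda\ge2$, and an experiment satisfying*
$$\Pr(\sigma\in\mathcal G,\ \ell^\sigma>\Lambda)\le\eta .$$
*There is a single-column procedure with at most $C_\beta\Lambda\log^5\Lambda$ measurements such that either $I(\sigma;\mathcal T)>\eta$, or both of the following hold:*

**(I)** *$D(R)\le\beta$.*

**(II)** *For an independent label $\sigma'\sim\pi$, the laws $F^\sigma$ and $F^{\sigma'}$ are equivalent with probability at least $1-\beta$.*

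### B. Proof of Theorem II.1

For (C1), take a tester of expected cost at most $3Z/2$. *Truncate* it by switching to the fallback if it has not stopped after $d+1$ measurements. This at most doubles its cost, and caps the cost at $2(d+1)$. Apply it to each column.

For (C2), apply Lemma III.1 to the detector. Let $\lambda(\sigma,x)=\mathbb E[\ell^\sigma\mid\sigma,x]$, so that $\lambda\le d$ and $\mathbb E\lambda\le q/n_2$. Let $f(x)$ be the alarm probability of the experiment.

*False alarms.* We have $f=n_2^{-1}\sum_jf_j$, where $f_j$ is the alarm probability conditional on column $j$. The columns are independent, so $\sum_j\operatorname{Var}f_j$ is at most the variance of the alarm indicator. Thus $\mathbb Ef\le1/10$ and $\operatorname{Var}f\le1/(10n_2)$. The posterior means $\mathbb E_\nu f$ form a martingale. By the maximal inequality, Step 1 of Algorithm 1 ever leaves the loop with probability at most $10/n_2$.

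*One phase.* In Step 2 take $\beta=1/10$, let $\mathcal G$ contain all labels, and put $\Lambda=2+\mathbb E_\nu\lambda/\eta$. By (f1) and (f2), leverage computed for $\nu$ is at most the original leverage. Markov's inequality then gives the hypothesis of Lemma III.3.

Suppose Step 2 yields information at most $\eta$, so that (II) holds. Draw $(\sigma,x)$ and $(\sigma',x')$ independently from $\nu$, and run the experiment on
$$x_\epsilon=(1-\epsilon)x+\epsilon x' .$$
Wherever $F^\sigma$ and $F^{\sigma'}$ are equivalent, the frozen law of $x_\epsilon$ has their common support, and its density tends to that of $F^\sigma$ as $\epsilon\to0$. By (f1) and Fatou's lemma,
$$\liminf_{\epsilon\to0}\Pr(\sigma\ne\sigma',\ \text{no alarm on }x_\epsilon)\ \ge\ \Pr(\sigma\ne\sigma')-\tfrac15-\tfrac1{10}.\tag{2}$$

By (u1) and (u2), almost surely $x$ lies in no subspace other than $U_\sigma$, and likewise for $x'$. If $\sigma\ne\sigma'$, the line through $x$ and $x'$ therefore meets each $U_i$ at most once. So $x_\epsilon$ is an outlier for all small $\epsilon>0$, and the left side of (2) is at most $1/10$. It follows that $\Pr(\sigma=\sigma')\ge3/5$.

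Each phase thus either lowers the expected entropy of the label by $\eta$, or stops in Step 3 with probability at least $3/5$.

*Total cost.* Define a potential equal to one plus the posterior label entropy while the loop runs, and zero afterwards. It drops by at least $\eta$ per phase in expectation. From any state, the expected number of remaining phases is at most $(1+\log K)/\eta$. Iterating Markov's inequality, the limit of $C\log K\log2d$ phases is reached with probability at most $1/(d+1)$.

Each phase has $\Lambda\le Cd$ and contributes at most $C(1+q/n_2)\log^5(2d)$ measurements in expectation. Since $n_2\ge d$, the fallback contributes $O(1)$. Algorithm 1 almost surely gives the right answer on every input, so it is a tester, and
$$Z\le C(1+q/n_2)\log K\log^6(2d).$$
Together with Lemma III.2, this proves (1). ∎

### C. Proof of Theorem II.2

For (C3), use the experiment of Lemma III.1, whose other columns follow $\mu$. Give $x$ the prior $(\mu+\mu')/2$, and let $\mathcal G$ be the labels of $\mu$. Put
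$$\lambda=\mathbb E[\mathbf 1_{\sigma\in\mathcal G}\,\ell^\sigma\mid\sigma,x],\qquad\Lambda=2+q/(n_2\eta\beta).$$
Repeatedly run the procedure of Lemma III.3 for the current posterior $\nu$. Stop as soon as one of the following holds:

1. $\nu(\mathcal G)<\beta$.
2. $\mathbb E_\nu\lambda>\eta\Lambda$.
3. The procedure would yield information at most $\eta$.
4. $\lceil\log K/(\eta\beta)\rceil$ phases have been run.

Then output the more probable hypothesis.

The second case has probability at most $\beta$, by the maximal inequality. So does the fourth, since the expected number of phases is at most $\log K/\eta$. In the first case the posterior error is at most $\beta$.

In the remaining case (I) holds. A decision independent of $\sigma$ cannot beat the more probable hypothesis, so our posterior error exceeds that of the experiment by at most $\beta$. Averaging, our error is at most $e/2+3\beta$. Replacing $\beta$ by $\beta/6$ proves (C3).

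For (C4), use the prior $\mu$, let $\mathcal G$ contain all labels, and output the most probable label. The same argument applies. ∎

## IV. EXAMPLES

Both extremes of $Z$ occur.

*Independent subspaces.* If the sum of the $U_i$ is direct, choose linear functionals $\phi,\psi$ with $\phi\ne0$ and $\psi=i\phi$ on each $U_i$. The ratio $\psi(x)/\phi(x)$ gives the label of an inlier, and a third measurement verifies it. The fallback handles all other cases. Hence $Z\le3$, and under (u2) and (u3) the optimal detection cost is $\Theta(n_2)$.

*Coordinate hyperplanes.* Let $K=n_1=d+1$ and $\Sigma_i=I-e_ie_i^T$, with uniform weights. Stop a tester of expected cost at most $2Z$ after $m=\lceil4Z\rceil$ measurements. It accepts an inlier with probability at least $1/2$, and almost never accepts $x\sim\mathcal N(0,I)$.

If $m\le K$, we may take its queries to be the $m$ orthonormal rows of a matrix $A$, with answers $y$. When $|Ae_i|^2\le1/2$, the likelihood ratio of label $i$ to $\mathcal N(0,I)$ is at least $1-\langle Ae_i,y\rangle^2$. Moreover,
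$$\sum_i|Ae_i|^2=m,\qquad\sum_i\langle Ae_i,y\rangle^2=|y|^2 .$$
The two transcript laws are therefore within distance $3m/K$, and $Z\ge K/30$. By (1), when $n_2\ge d$, detection costs as much as reading the whole matrix, up to logarithms.

## V. DISCUSSION

For Gaussian unions of subspaces satisfying (u1)–(u3), designing measurements for the whole matrix reduces, up to logarithms, to designing them for one column. The sublinear cost in [1], [2] cannot extend to these models.

We make no claim about running time, and we do not compute $Z$ in general. Theorem II.2 gives no lower bound when a polylogarithmic number of measurements already tests one column; the single-subspace case shows that pooling can help greatly there. It remains open whether the logarithms in (1) are needed, and whether a direct sum theorem holds for non-Gaussian inliers.

## VI. APPENDIX

### A. Proof of Lemma III.1

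Omit linearly dependent measurements and pad with zero queries, so that $t_{\max}=n_1n_2$. Let the seed contain the procedure's seed, the position of $x$, and the labels of the other columns. Write column $j$ as $m_{\sigma_j}+\Sigma_{\sigma_j}^{1/2}g_j$, and let $g$ collect the $g_j$ of the other columns. After known constants are subtracted, the answers have the required form.

Given all labels, the measurements are affine functions of $(g_1,\dots,g_{n_2})$. Let $\Pi$ project onto the span of their linear parts. By (f2), the leverage at position $j$ is the trace of the $j$th diagonal block of $\Pi$. These traces sum to $\operatorname{rank}\Pi$, which is at most the number of measurements. Averaging over $j$ proves the claim. ∎

### B. Proof of Lemma III.2

Apply Gram–Schmidt to the vectors $b_t$ of the experiment, with the same row operations on the $a_t$ and the answers. Each answer is now either $\langle a_t,x\rangle$ plus fresh standard Gaussian noise, or exactly $\langle a_t,x\rangle$.

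Let $\epsilon=1/50$, and let $T_i$ be the last time at which $\ell_t^i\le\epsilon^2$. By (f2), up to $T_i$ the exact queries vanish on $U_i$, and $\operatorname{tr}(A_t\Sigma_iA_t^T)\le2\epsilon^2$.

Stop at $T_i$. For $x\in U_i$, the Kullback–Leibler divergence of the run on input $0$ from the run on input $x$ is $\frac12\mathbb E_0\sum_t\langle a_t,x\rangle^2$. Its average over $x\sim P_i$ is at most $\epsilon^2$. The stopped runs on $0$ and on $P_i$ are thus within distance $\epsilon$. The same calculation bounds by $\epsilon$ the distance between the runs on $0$ and on $P_i*P_{i'}$, stopped at $\min(T_i,T_{i'})$.

Let $(\sigma,x)$ and $(\sigma',x')$ be independent inliers, and put $p=q/(n_2\epsilon^2)$. On input $x$ we have $\Pr(T_\sigma<t_{\max})\le p$. On input $0$, the event that there is no alarm and $T_\sigma=T_{\sigma'}=t_{\max}$ therefore has probability at least $0.9-2p-2\epsilon$. So $x+x'$ raises no alarm with probability at least $0.9-2p-3\epsilon$.

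If $\sigma\ne\sigma'$, then $x+x'$ is almost surely an outlier, by (u1). By (u3), this happens with probability at least $1/4$. Hence $0.9-2p-3\epsilon\le0.775$, which gives $p\ge0.03$. ∎

### C. Intermediate Results

Fix $c_0\le1/3$ so small that $\mathrm{TV}(\mathcal N(u,I+\Gamma),\mathcal N(0,I))\le c_0$ implies $|u|\le1/2$ and $\|\Gamma\|\le1/2$. One-dimensional marginals show that $c_0$ can be taken independent of the dimension. Put $C_0=2+128/c_0$.

Given $\Lambda\ge2$, say that label $i$ is *far from* label $r$ at time $t$ if
$$\mathrm{TV}(F_t^i,F_t^r)>c_0\quad\text{or}\quad\ell_t^i>C_0\Lambda .$$
Once this holds, it holds at all later times.

The first result separates far labels with few exact measurements.

**Lemma VI.1** (Sketching). *For fixed $A_t,B_t$ there is a single-column procedure with $C\Lambda$ measurements and the following property. Whenever $\ell_t^r\le\Lambda$ and $i$ is far from $r$, its transcript laws under $P_i$ and $P_r$ are at distance at least $c_0/16$.*

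*Proof.* Replace $B_tB_t^T$ by $N=B_tB_t^T+\delta I$. For small $\delta$ all the hypotheses persist, by (f2) and lower semicontinuity of total variation. Put $v=N^{-1/2}A_tx$. Up to an invertible map, the frozen laws are now the laws of $v+z$, with $z$ standard Gaussian. The procedure measures $Gv$ for a standard Gaussian $G$ with $3m$ rows, where $m=\lceil C\Lambda\rceil$.

To bound the distance we may process the answers in a way that depends on $r$. Subtract the mean of $v$ under $P_r$. Let $H$ be the span of the eigenvectors of its covariance with eigenvalue above $1$, and write $v=v_H+v_\perp$. By (f2),
$$\dim H\le2\Lambda,\qquad\mathbb E_r|v_\perp|^2\le2\Lambda .$$
Combine the first $2m$ rows using $m$ orthonormal vectors in the left kernel of their restriction to $H$. This gives $w=G'v_\perp$, where $G'$ is a known standard Gaussian matrix on $H^\perp$. Put $\rho=|w|^2/m$, which has the law of $|v_\perp|^2\chi_m^2/m$, and let $E_0=64\Lambda/c_0$.

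*Case 1: $P_i(|v_\perp|^2>E_0)\ge c_0/4$.* The event $\rho>E_0/2$ has probability at least $c_0/8$ under $P_i$ and at most $c_0/16$ under $P_r$, as required.

This case includes $\ell_t^i>C_0\Lambda$. Indeed, then $\mathbb E_i|v_\perp|^2\ge\ell_t^i-\dim H>2E_0$, and the Paley–Zygmund inequality gives probability at least $1/12$.

*Case 2: otherwise.* Now the frozen laws are at distance above $c_0$. Under either label, $|v_\perp|^2\le E_0$ except with probability $c_0/4$. For each such $v$ we construct an approximate sample from $\mathcal N(v,I)$.

On $H^\perp$, output $G'^Tw/m+\sqrt{1-\rho/m}\,z'$, with $z'$ standard Gaussian. Given $w$, this is Gaussian with mean $(\chi_m^2/m)v_\perp$ and covariance $I-(\rho/m)\Pi_v$, where $\Pi_v$ projects onto $\operatorname{span}(v_\perp)$.

On $H$, use the last $m$ rows $G''$, whose restriction to $H$ is $G_H''$. Given $G_H''$, the vector $(G_H'')^\dagger G''v$ has law $\mathcal N(v_H,|v_\perp|^2S)$, where $S=(G_H''^TG_H'')^{-1}$. Except with probability $e^{-cm}$ we have $S\preceq4I/m$. Add independent noise of covariance $I-\rho S$. The total covariance then differs from $I$ by at most
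$$4\sqrt{\dim H}\,\big||v_\perp|^2-\rho\big|/m$$
in Frobenius norm.

The two parts are conditionally independent. The added covariances fail to be positive with probability $O(\Lambda/m)$, in which case the output is arbitrary. Since $\mathbb E|\chi_m^2/m-1|\le\sqrt{2/m}$, the output is within distance $C\sqrt{\Lambda/m}\le c_0/8$ of $\mathcal N(v,I)$. The transcript laws are therefore at distance at least $c_0-2(c_0/4+c_0/8)=c_0/4$. ∎

A *channel* produces a sequence $z_1,z_2,\dots$ up to a bounded stopping time. Given $x$ and the past, $z_t\sim\mathcal N(v_t(x),1)$, where $v_t$ is an affine function determined by a seed and $z_1,\dots,z_{t-1}$. The *energy* of a prefix is $\sum_t\min\{1,v_t(x)^2\}$.

The second result replaces an experiment by a channel of small energy, for as long as the true label stays close to a reference label.

**Lemma VI.2** (Smoothing). *For each experiment, label $r$ and $\zeta\in(0,1/2)$, there is a channel whose output determines a "smoothed run" with the following property. Let $x\sim P_i$, and let $T^*$ be a stopping time up to which $\ell_t^r\le\Lambda$ and $i$ is not far from $r$. Then:*

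*(a) The true and smoothed runs, stopped at $T^*$, are within distance $C\zeta$.*

*(b) The expected energy up to $T^*$ is at most $C\Lambda\log(\Lambda/\zeta)$.*

*Proof.* Translate so that $m_r=0$. Omit every query whose answer is determined by earlier answers under $P_r$, and fill in that answer by the corresponding formula. Orthonormalize the other queries in order, so that $F_t^r=\mathcal N(0,I)$. Run this experiment on
$$x_s=sx+\sqrt{1-s^2}\,x'',\qquad x''\sim P_r\ \text{hidden and independent}.$$
The smoothed run is the case $s=\theta:=1-\zeta/\Lambda$. Up to $T^*$ the laws $F^i_t$ and $F^r_t$ have the same support, so $s=1$ gives the true run.

Let $A=A_{T^*}$, and put
$$J_i=A\Sigma_iA^T,\quad J_r=A\Sigma_rA^T,\quad\Gamma=J_i-J_r,\quad u=Am_i .$$
The frozen law of $x_s$ is $\mathcal N(su,I+s^2\Gamma)$. The hypotheses give
$$|u|,\|\Gamma\|\le\tfrac12,\qquad\|J_i\|,\|J_r\|\le\tfrac32,\qquad\operatorname{tr}J_i+\operatorname{tr}J_r\le C\Lambda .$$

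Let $QQ^T=I+s^2\Gamma$ be the Cholesky factorization, and set $w=Q^{-1}(y-su)$ and $h=Q^{-T}w$. By (f1), the $w_t$ are standard Gaussian innovations. Row $t$ of $Q^{-1}A$ is known before $w_t$, so $A^Th=(Q^{-1}A)^Tw$ is a stopped martingale. Orthogonality of its increments gives
$$\mathbb E\,h^T(J_i+J_r)h\le C\Lambda,\qquad\mathbb E(u^Th)^2\le1.\tag{3}$$

The derivative in $s$ of the log density of the stopped run is
$$u^Th+s\,h^T\Gamma h-s\operatorname{tr}[(I+s^2\Gamma)^{-1}\Gamma].$$
By (3), its expected absolute value is at most $C\Lambda$. Integrating over $s\in[\theta,1]$ proves (a).

Now take $s=\theta$. Given $x$, the frozen covariance at any time is $I-\theta^2A_t\Sigma_rA_t^T\succ0$. Hence $y_t$ is conditionally $\mathcal N(\mu_t(x),\kappa_t^2)$, with $\mu_t$ affine and $\kappa_t\in(0,1]$ known. This is a channel with $z_t=y_t/\kappa_t$ and $v_t=\mu_t/\kappa_t$.

Since $0\preceq J_r\preceq I$,
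$$\sum_{t\le T^*}(1-\kappa_t^2)\le-\log\det(I-\theta^2J_r)\le\Lambda\log\frac1{1-\theta^2}=:\Lambda' .$$
At most $2\Lambda'$ steps have $\kappa_t^2<1/2$, and the others have $v_t^2\le2\mu_t^2$. Furthermore,
$$\mathbb E\sum_{t\le T^*}\mu_t^2=\mathbb E\sum_{t\le T^*}(y_t^2-\kappa_t^2)\le\mathbb E(|y|^2-|w|^2)+\Lambda' ,$$
where
$$|y|^2-|w|^2=\theta^2|u|^2+2\theta u^T(I+\theta^2\Gamma)h+\theta^2h^T\Gamma h+\theta^4|\Gamma h|^2 .$$
Since $|\Gamma h|^2\le3h^T(J_i+J_r)h$, (3) bounds the expectation of this expression by $C\Lambda$. As $\Lambda'\le\Lambda\log(\Lambda/\zeta)$, claim (b) follows. ∎

The third result simulates a channel by exact measurements. The simulation is accurate unless it learns something about the label.

**Lemma VI.3** (Simulation). *Let $(\sigma,x)$ follow a mixture, and let $E\ge2$ and $\zeta\in(0,1/2)$. For any channel there is a single-column procedure with at most $C_\zeta E\log^4E$ measurements, whose output can be coupled with the channel's output on the same input as follows. Except with probability $C\zeta+C\,I(\sigma;\mathcal T)/\zeta$, it is a prefix of the channel's output, and it is either complete or has energy above $E$.*

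*Proof.* Set
$$\delta=c_\zeta E^{-2},\quad L=\log(1/\delta),\quad V_0=c/L,\quad\tau=c'\zeta^2/L^3,\quad N=\lceil2E/\tau\rceil .$$
Choose $c$ small, then $c'$ small, and then $c_\zeta$ so that $N\delta\le\zeta^2$.

The procedure has $N$ rounds. Let $\nu$ be the posterior at the start of a round. A *block* continues the current prefix, and $V(x)$ denotes $\sum v_t(x)^2$ over the block. The block ends when the channel ends, or just before the step whose inclusion would make $\nu\{V\le\tau\}<\zeta$.

A *proposal* is a block generated with independent $z_t\sim\mathcal N(0,1)$. For a proposal, define
$$S=\sum v_t(x)z_t,\qquad W=\sum v_t(x)\xi_t,$$
with fresh standard Gaussians $\xi_t$. Each is affine in $x$ and costs one measurement. A round consists of three actions.

1. Draw a proposal and measure $W$. Call this the *probe*.
2. Draw up to $\lceil6L\rceil$ proposals. Accept each with probability $e^{S-1}\cos W$, clipped to $[0,1]$, and append the first one accepted, if any.
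3. If the channel has not ended, measure the next $v_t(x)$, add standard Gaussian noise, and append the result.

The total cost is $O(NL)$, as claimed.

*Accuracy of a block.* Fix $x$ and the history, and let $p_x$ be the probability that a proposal has $V>V_0$. A true block has density $e^{S-V/2}$ relative to a proposal. Given the proposal, $\mathbb E\cos W=e^{-V/2}$; this is the identity behind random Fourier features [14].

Call a block bad if $V>V_0$ or $S>1$. Stop the block just before $V$ would exceed $V_0$. Under both the true and proposal laws, the Gaussian martingale tail bound shows that the stopped $S$ exceeds $1$ with probability at most $\delta$. Otherwise the likelihood ratio of the stopped path is at most $e$. That path determines whether $V>V_0$. So a block is bad with probability at most $ep_x+\delta$ under either law.

Let $\varphi\le e$ be $e$ times the acceptance probability of a given proposal. On good blocks, clipping matters only if $|W|>\pi/2$, so $|\varphi-e^{S-V/2}|\le\delta$. Hence
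$$\mathbb E|\varphi-e^{S-V/2}|\le C(p_x+\delta).$$
If the right side is at most $1/2$, some proposal is accepted except with probability $\delta$. In all cases, the appended block is within distance $C(p_x+\delta)$ of a true block. Action 3 is exact.

*Errors yield information.* Put $p=\mathbb E_\nu p_x$. For a given proposal, call label $i$ *quiet* if $\nu\{V\le\tau\mid\sigma=i\}\ge\zeta/2$. By the rule that ends a block, quiet labels have weight at least $\zeta/2$.

Under a quiet label, $(v_t(x))_t$ is a Gaussian vector whose standard deviation in each direction is at most $C\sqrt\tau/\zeta$. Gaussian concentration then gives $\sqrt V\le C\sqrt{\tau L}/\zeta$ and
$$|W|\le CL\sqrt\tau/\zeta\le\sqrt{V_0}/2,$$
except with probability $\delta$.

Consider the event that $\sigma$ is quiet for the probe and $|W|>\sqrt{V_0}/2$. Its probability is $b\le\delta$. If $\sigma$ is replaced by an independent copy, its probability is $a\ge\zeta p/4$. Divergence dominates squared Hellinger distance, so the probe carries conditional information at least
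$$(\sqrt a-\sqrt b)^2\ge a/2-b\ge\zeta p/8-\delta .$$
By the chain rule, the sum of $\mathbb Ep$ over the rounds is at most $8(I(\sigma;\mathcal T)+N\delta)/\zeta$.

Couple each appended block maximally with a true block, and continue the true channel separately after the first mismatch. The rule ending each block is fixed before that block begins, so this gives the correct channel law. The probability of any mismatch is at most
$$\epsilon_*:=C\zeta+C\,I(\sigma;\mathcal T)/\zeta .$$

*Progress.* Call a round *idle* if it adds energy at most $\tau$ and the channel has still not ended. A proposal is independent of $x$. By the rule that ends a block, it would give an idle round with probability at most $\zeta$.

For fixed $x$, the true and proposed paths, stopped just before $V$ exceeds $\tau$, have divergence at most $\tau/2$. So a true block gives an idle round with probability at most $\zeta+\sqrt\tau\le2\zeta$. The expected number of idle rounds is thus at most $2\zeta N+\epsilon_*$.

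Except with probability $4\zeta+\epsilon_*$, fewer than $N/2$ rounds are idle. The output is then complete or has energy above $N\tau/2\ge E$. ∎

### D. Proof of Lemma III.3

Let $\gamma=\beta^2/200$. Choose $\zeta$ small in terms of $\gamma$, and then $\eta$ small in terms of $\zeta$.

Call $r\in\mathcal G$ *central* at time $t$ if $\ell_t^r\le\Lambda$ and the labels far from $r$ have weight at most $\gamma$. All labels in $\mathcal G$ are central at time $0$, and a label that ceases to be central never becomes so again.

Let $T$ be the last time at which the central labels carry at least half the weight of $\mathcal G$. Let $T_r$ be the smaller of $T$ and the last time at which $r$ is central. Both are stopping times. Write $R_T$ for the run stopped at $T$.

The procedure has two parts, with independent seeds.

1. Draw $r\sim\pi(\cdot\mid\mathcal G)$. Apply Lemma VI.3 to the channel of Lemma VI.2, stopped at $T_r$, with $E=C\zeta^{-1}\Lambda\log(\Lambda/\zeta)$.
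2. Generate a run on a synthetic draw from the mixture, which needs no measurements. If $T<t_{\max}$ in that run, apply Lemma VI.1 to $x$ with its matrices $A_{T+1},B_{T+1}$.

The cost is at most $C_\beta\Lambda\log^5\Lambda$. Suppose $I(\sigma;\mathcal T)\le\eta$, so that $D(\mathcal T)\le\sqrt\eta$. The same bounds hold for each part.

*The stopped run is nearly independent of the label.* Let $T^*$ be the smaller of $T_r$ and the last time at which $\sigma$ is not far from $r$. By Lemma VI.2, the true and smoothed runs can be coupled to agree up to $T^*$, with energy at most $E$ up to that time, except with probability $C\zeta$. By Lemma VI.3, the output of Part 1 then contains the true run up to $T^*$, except with total probability $C\zeta+C\eta/\zeta$.

Among the times whose queries are determined by that output, take the last one at which $r$ is central. Let $\mathcal F$ be the set of labels far from $r$ at that time. It is a function of $\mathcal T$ and has weight at most $\gamma$. Therefore
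$$\Pr(\sigma\in\mathcal F)\le\gamma+\sqrt\eta .$$
If the coupling succeeds and $T^*<T_r$, then $\sigma$ is far from $r$ at time $T^*+1$, while $r$ is still central. In that case $\sigma\in\mathcal F$.

So the output equals $R_{T_r}$ except with probability $2\gamma$, and
$$D(r,R_{T_r})\le\sqrt\eta+4\gamma\le5\gamma .$$
The label $r$ is independent of $\sigma$ and the true run. Given $R_T$, the event $T_r=T$ has probability at least $1/2$. It is determined by $(r,R_{T_r})$, and on it the posterior of $\sigma$ is $\pi(\cdot\mid R_T)$. Hence
$$D(R_T)\le10\gamma.\tag{4}$$

*The run rarely stops early.* If $T<t_{\max}$, one of the following holds at time $T+1$.

- **Event 1.** Labels with leverage above $\Lambda$ carry at least a quarter of the weight of $\mathcal G$.
- **Event 2.** Labels that have leverage at most $\Lambda$ but are not central carry at least a quarter of the weight of $\mathcal G$.

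On Event 1, an independent label lies in $\mathcal G$ and has leverage above $\Lambda$ with probability at least $\beta/4$. By (4) and the hypothesis of the lemma, Event 1 has probability at most $4(\eta+10\gamma)/\beta\le\beta/4$.

On Event 2, an independent pair of labels satisfies the hypothesis of Lemma VI.1 with probability at least $\beta\gamma/4$. The synthetic run has the same law as the true run. Also, $D$ is at least half the average distance between the transcript laws of two independent labels. Part 2 therefore gives
$$\sqrt\eta\ \ge\ \Pr(\text{Event 2})\cdot\frac{\beta\gamma}{4}\cdot\frac{c_0}{32}.$$
For small $\eta$, Event 2 has probability at most $\beta/4$. Thus $\Pr(T<t_{\max})\le\beta/2$.

Together with (4), this gives $D(R)\le10\gamma+\beta/2\le\beta$, which is (I).

When $T=t_{\max}$, choose a central label $r$ as a function of the run. By (4), except with total probability $\beta/2+12\gamma\le\beta$, we have $T=t_{\max}$ and neither $\sigma$ nor $\sigma'$ is far from $r$. Two Gaussian laws at distance below one are equivalent. So $F^\sigma$ and $F^{\sigma'}$ are both equivalent to $F^r$, which proves (II). ∎

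### E. Proof of Corollary II.1

Let $\Phi$ be Gaussian with $\lfloor d/\alpha\rfloor+1\ge Kd+1$ rows. Almost surely it is injective on $\sum_iU_i+\operatorname{span}(x)$ for every column $x$. So $\Phi\mathbf M$ satisfies (u1)–(u3) and has the same outliers. Its single-column cost is at most $Z+1$: one measurement tests membership in $\Phi\sum_iU_i$, and on that space any tester can be transported by $\Phi$.

Measure $s=\operatorname{poly}(d/\alpha)$ random columns of $\Phi\mathbf M$. With probability at least $0.995$, the sample has at most $\alpha s/3$ outliers and at least $\alpha s/2$ points from each subspace. Almost surely, any subspace that does not contain $\Phi U_i$ holds fewer than $d$ of the sampled points from $\Phi U_i$. For $s>6Kd/\alpha$, the $\Phi U_i$ are therefore exactly the minimal subspaces containing at least $\alpha s/2$ sampled points.

This identifies the sampled outliers and the labels of all sampled inliers. For a large enough polynomial $s$, the empirical weights and covariances define a mixture within total variation $1/(d+1)$ of the true one, except with probability $0.005$.

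Both mixtures have the same subspaces, and hence the same testers. A truncated tester makes at most $2(d+1)$ measurements, so its expected costs under the two mixtures differ by at most $2$. Apply a truncated near-optimal tester for the estimated mixture to each remaining column. Its expected cost is $O(Z)$ on an inlier and $O(d)$ on an outlier. ∎

## REFERENCES

[1] X. Li and J. Haupt, "Identifying outliers in large matrices via randomized adaptive compressive sampling," *IEEE Trans. Signal Processing*, vol. 63, no. 7, pp. 1792–1807, 2015.

[2] X. Li and J. Haupt, "A refined analysis for the sample complexity of adaptive compressive outlier sensing," in *IEEE Workshop on Statistical Signal Processing*, 2016.

[3] X. Li and J. Haupt, "Robust low-complexity randomized methods for locating outliers in large matrices," arXiv:1612.02334, 2016.

[4] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, vol. 40, no. 4, pp. 2195–2238, 2012.

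[5] R. Heckel and H. Bölcskei, "Subspace clustering via thresholding and spectral clustering," arXiv:1303.3716, 2013.

[6] R. Heckel, M. Tschannen, and H. Bölcskei, "Dimensionality-reduced subspace clustering," arXiv:1507.07105, 2015.

[7] H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Bounds on the number of measurements for reliable compressive classification," arXiv:1607.02801, 2016.

[8] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proc. SODA*, 2013.

[9] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281, 2023.

[10] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, pp. 702–732, 2004.

[11] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *SIAM J. Comput.*, vol. 42, no. 3, pp. 1327–1363, 2013.

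[12] A. Ganor, G. Kol, and R. Raz, "Exponential separation of information and communication," in *Proc. FOCS*, 2014.

[13] T. Besselman, M. Göös, S. Guo, G. Maystre, and W. Yuan, "Direct sums for parity decision trees," in *Proc. CCC*, 2025.

[14] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.
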